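# Boosting Nearest Neighbors without Weak Learning: Tight Rates on Random Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm UNN leverages nearest neighbors by minimizing a convex surrogate risk. D'Ambrosio, Nock, Bel Haj Ali, Nielsen and Barlaud bound its number of iterations for strongly smooth losses under a Weak Learning Assumption. For $m$ examples in $\mathbb{R}^d$ and $k$ neighbors, their bound has order at least $m^3/k$. We study samples drawn i.i.d. from an arbitrary density and obtain three results. First, the assumption fails with high probability as soon as labels are noisy. Second, it can be dropped. With greedy indexes and safeguarded steps, for every strongly smooth loss, $O(m/k)$ iterations reach any level above the Bayes surrogate risk, and, for $d\ge3$ and $k$ large enough, $O(mk^{1/d})$ iterations reach the optimum up to any fixed accuracy. Third, both orders are tight for steps comparable to gradient steps, however the indexes are chosen. The main tool is a spectral theorem: almost all singular values of the $k$-nearest neighbor matrix have order $k^{(d-1)/(2d)}$.

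## 1 Introduction

A leveraged nearest neighbor rule gives each training example a real coefficient that scales its vote. The algorithm UNN [2] learns these coefficients one at a time, as boosting does, by minimizing the empirical risk of a surrogate loss $\psi$. For suitable losses, a link function then turns the output into estimates of posteriors [1].

The known rates for UNN assume that each iteration finds an example with weighted coverage at least $\varrho$ and advantage at least $\vartheta$ over random guessing. For the exponential loss, $T$ such iterations give training error at most $\exp(-2\varrho\vartheta^2T)$ [2]. The main result of [1], its Theorem 3, addresses all $\omega$ strongly smooth, strictly convex losses. It states that, under this Weak Learning Assumption (WLA), any level $\tau$ between the optimum and $\psi(0)$ is reached when

$$T\ \ge\ \frac{(\psi(0)-\tau)\,\omega\, m\, n_*}{2\vartheta^2\varrho^2}. \tag{1}$$

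Here $n_*$ is the largest number of examples that share a given neighbor, and $n_*=O(k)$ in $\mathbb{R}^d$. Uniform weights force $\varrho\le n_*/m$, so (1) has order at least $m^3/k$. Rates in the boosting framework were later obtained for a variant with gentle, Newton-type updates [3].

Boosting also has general rates that need no weak learning. Telgarsky [4] obtains accuracy $\gamma$ in $O(1/\gamma)$ iterations for a family containing the logistic loss, with a constant that depends on the instance. Mukherjee, Rudin and Schapire [5] bound the iterations of AdaBoost by a polynomial in $1/\gamma$ and in the norm of a reference solution. Neither result says how these quantities grow with $m$ and $k$ for nearest neighbors.

We determine the number of iterations for i.i.d. samples with a density. We first show that the WLA excludes all label noise (Proposition 1). We then prove rates without it (Theorem 2, our main result), and finally matching lower bounds (Theorem 3). For $d\ge3$ and large $k$, the outcome is a transition at the Bayes surrogate risk $\varepsilon_{\mathrm B}$:

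| Target level | Bound (1), under the WLA | This paper, without the WLA |
|---|---|---|
| $\varepsilon_{\mathrm B}<\tau<\psi(0)$ | order at least $m^3/k$; noiseless labels only | $\Theta(m/k)$ |
| $\inf\psi<\tau<\varepsilon_{\mathrm B}$ | does not apply | $\Theta(mk^{1/d})$ |

The first row holds for every $k$ and $d$. For the squared loss, we also approach the optimum in $O(m)$ iterations for every $k$ and $d$. Unlike (1), these results use the Euclidean distance and hold with probability tending to one.

The second row rests on the spectrum of the nearest neighbor matrix, a relative of the Euclidean random matrices of Mézard, Parisi and Zee [6]. Bordenave [7] proves that such matrices have a limiting spectral measure, and describes at high density the eigenvalues comparable to the degree. Hirsch, Nam and Otto [8] prove central limit theorems for eigenvalue statistics of geometric and nearest neighbor graphs. We need a lower bound on almost all singular values, which lie at a much smaller scale than the degree. To our knowledge, no such bound has been published.

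Section 2 gives definitions and Section 3 proves the spectral theorem. Section 4 presents the algorithm and its rates, Section 5 the lower bounds, and Section 6 concludes.

## 2 Definitions

### 2.1 Samples and posteriors

The sample $\mathcal S\doteq\{(\boldsymbol x_i,\boldsymbol y_i),\ i=1,\dots,m\}$ is drawn i.i.d. from a distribution $\mathcal D$ on $\mathbb{R}^d\times\{-1,1\}^C$. We assume that the observation $\boldsymbol x$ has a Lebesgue density. No regularity is required of this density or of the posteriors $p_c(\boldsymbol x)\doteq\mathbf{Pr}[y_c=1|\boldsymbol x]$. Class $c$ is *noisy* if $\mathbf{Pr}[0<p_c(\boldsymbol x)<1]>0$.

As in [1], $k$ is a constant. *With high probability* (whp) means with probability tending to $1$ as $m\to\infty$, everything else being fixed. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants that depend only on $d$.

### 2.2 Losses and risks

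**Definition 1.** *A **smooth loss** is a convex differentiable function $\psi:\mathbb{R}\to[0,\infty)$ with $\psi'(0)<0$ that is $\omega$ strongly smooth for some $\omega>0$:*

$$\psi(z+u)\le\psi(z)+u\psi'(z)+\frac\omega2u^2\qquad\text{for all }z,u.$$

Equivalently, $\psi'$ is $\omega$-Lipschitz. Examples are the squared loss $(1-z)^2$, the logistic losses and Matsushita's loss $\sqrt{1+z^2}-z$, that is, all the balanced convex losses tabulated in [1].

Let $\underline\psi\doteq\inf\psi$. Taking $u=-\psi'(z)/\omega$ gives $\psi'(z)^2\le2\omega(\psi(z)-\underline\psi)$. Since $u\psi'(z)\le\psi'(z)^2/(2\omega)+\omega u^2/2$ for every $u$, we get

$$\psi(z+u)-\underline\psi\ \le\ 2(\psi(z)-\underline\psi)+\omega u^2. \tag{2}$$

The *total surrogate risk* of $\mathcal H=(h_1,\dots,h_C)$ and the *Bayes surrogate risk* are

$$\varepsilon^\psi_{\mathcal S}(\mathcal H)\doteq\frac1{mC}\sum_{c,i}\psi(y_{ic}h_c(\boldsymbol x_i)),\qquad \varepsilon_{\mathrm B}\doteq\frac1C\sum_c\mathbf E[\psi^\circ_c(\boldsymbol x)],$$

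where $\psi_c^\circ(\boldsymbol x)\doteq\inf_{z\in\mathbb{R}}\mathbf E[\psi(y_cz)|\boldsymbol x]\in[\underline\psi,\psi(0)]$. Because $\psi(z)\ge\psi(0)>\underline\psi$ for $z\le0$, we have $\varepsilon_{\mathrm B}=\underline\psi$ if and only if no class is noisy.

### 2.3 The nearest neighbor matrix

We write $j\sim_k\boldsymbol x$ when $\boldsymbol x_j$ is one of the $k$ Euclidean nearest neighbors of $\boldsymbol x$, and $j\sim_ki$ for $j\sim_k\boldsymbol x_i$. Ties have probability zero. Our proofs apply whether or not examples count among their own neighbors; if they do, we assume $k\ge2$.

Let $A\in\{0,1\}^{m\times m}$ have $A_{ij}=1$ iff $j\sim_ki$. Its rows sum to $k$. Its column sums are denoted by $n_j$, and $n_*\doteq\max_jn_j$. Stone's lemma ([9]; [10, Ch. 5 and 11]) gives $n_*\lesssim k$ almost surely. It has three consequences.

- **(N1)** $\|A\|_{\rm op}\le\sqrt{kn_*}\lesssim k$.
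- **(N2)** Replacing one example changes $\lesssim k$ rows of $A$: its own, and those where it is a neighbor before or after the replacement.
- **(N3)** If $u:\mathbb{R}^d\to\mathbb{R}$ is bounded and measurable, and $\boldsymbol u\doteq(u(\boldsymbol x_i))_i$, then $\mathbf E\|A\boldsymbol u/k-\boldsymbol u\|^2=o(m)$.

Fact (N3) holds for uniformly continuous $u$ because the distance from $\boldsymbol x_1$ to its $k$th neighbor tends to $0$ in probability. It extends to all bounded $u$ by (N1) and approximation in $L^2(\mathcal D)$.

We also use the Efron–Stein inequality: if $Y$ is a function of independent variables and $Y_l$ does not depend on the $l$th one, then $\mathrm{Var}\,Y\le\sum_l\mathbf E|Y-Y_l|^2$. In particular, a statistic that changes by $O(1)$ when one example is replaced lies whp within $o(m)$ of its mean.

## 3 The spectrum of the nearest neighbor matrix

Put $\sigma\doteq k^{(d-1)/(2d)}$, so that $\sigma^2$ has the order of the surface area of a ball of volume $k$.

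**Theorem 1.** *Let $d\ge3$. There is $K=K(d)\ge1$ such that, for all $\zeta\in(0,1/8]$ and $k\ge K\zeta^{-3d-54}$, the following hold whp:*

*(i) at most $K\zeta m$ of the $m$ singular values of $A$ lie outside $[\zeta^4\sigma,\ \sigma/\zeta]$;*

*(ii) at most $K\zeta m$ indexes $j$ have $n_j<4^{-d}k/2$.*

The proof compares $A$ locally with a kernel matrix on the torus $\mathbb T\doteq\mathbb{R}^d/\ell\mathbb Z^d$, whose volume $n=\ell^d$ is an integer. For $\nu\in\ell^{-1}\mathbb Z^d$, set $\hat f(\nu)\doteq\int_{\mathbb T}f(x)e^{-2\pi\iota\nu\cdot x}\,dx$, where $\iota^2=-1$. Then $\|f\|_2^2=n^{-1}\sum_\nu|\hat f(\nu)|^2$, and convolution by $f$ has norm $\|\hat f\|_\infty$ on $L^2(\mathbb T)$.

The first lemma says that a kernel matrix has few small eigenvalues if its kernel correlates with a test function whose Fourier coefficients are all small.

**Lemma 1.** *Let $x_1,\dots,x_n$ be independent and uniform on $\mathbb T$, with $n\ge3$. Let $f,\varphi$ be real, even, measurable functions bounded by $U$ in absolute value, and let $M\doteq(f(x_i-x_j))_{i,j}$. For $\eta>0$, let $\pi_\eta$ be the expected fraction of eigenvalues of $M$ in $[-\eta,\eta]$. Then*

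$$\frac{\pi_\eta^2}4\left|\int_{\mathbb T}\varphi f\right|\ \le\ \frac12\|\hat\varphi\|_\infty\|f\|_2+2\eta\|\varphi\|_2+O(U^2\sqrt n), \tag{3}$$

*with an absolute implied constant.*

*Proof.* We start from standard resolvent identities (see [11]). Let $\Gamma\doteq\eta(M-\iota\eta)^{-1}$, and let $\Gamma^{(j)}$ be the same matrix computed without $x_j$. The matrix $\Gamma$ is symmetric, $\|\Gamma\|_{\rm op}\le1$, and

$$\operatorname{Im}\Gamma=\Gamma^*\Gamma=\eta^2(M^2+\eta^2)^{-1}.$$

Hence $\pi_\eta\le2|\bar g|$, where $\bar g\doteq\mathbf E\Gamma_{11}$. Also $\sum_i|\Gamma_{ij}|^2=\operatorname{Im}\Gamma_{jj}\le|\Gamma_{jj}|$. Combined with $\Gamma_{ii}-\Gamma^{(j)}_{ii}=\Gamma_{ij}^2/\Gamma_{jj}$, this gives

$$\sum_{i\ne j}\big|\Gamma_{ii}-\Gamma_{ii}^{(j)}\big|\le1. \tag{4}$$

By exchangeability,

$$\mathbf E|\Gamma_{12}|^2\le\frac1{n-1},\qquad\mathbf E\big|\Gamma_{11}-\Gamma^{(2)}_{11}\big|\le\frac1{n-1}. \tag{5}$$

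Let $M'$ be the submatrix of $M$ on indexes $3,\dots,n$. Define

$$G\doteq(M'-\iota\eta)^{-1},\qquad v(x)\doteq(f(x-x_l))_{l\ge3},\qquad g(x)\doteq\frac{\eta}{f(0)-\iota\eta-v(x)^\top Gv(x)}.$$

These objects do not depend on $x_1,x_2$. The denominator of $g(x)$ has imaginary part $-\eta(1+\|Gv(x)\|^2)$, so

$$|g(x)|\le1,\qquad|g(x)|\,\|Gv(x)\|\le\tfrac12. \tag{6}$$

Put $S\doteq f(x_1-x_2)-v(x_1)^\top Gv(x_2)$. Schur's complement formula gives

$$\Gamma_{11}^{(2)}=g(x_1),\qquad\Gamma_{22}^{(1)}=g(x_2),\qquad\eta\Gamma_{12}=-\Gamma_{11}\,g(x_2)\,S.$$

Multiply the last identity by $n\varphi_{12}$, where $\varphi_{12}\doteq\varphi(x_1-x_2)$, and take expectations. By (6), $|g(x_2)S|\le U+U\sqrt n/2$. So by (5), replacing $\Gamma_{11}$ with $g(x_1)$ costs $O(U^2\sqrt n)$. With $F\doteq\varphi f$, we obtain

$$I_1=I_2-n\eta\,\mathbf E[\varphi_{12}\Gamma_{12}]+O(U^2\sqrt n), \tag{7}$$

where

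$$I_1\doteq n\mathbf E[F(x_1-x_2)g(x_1)g(x_2)],\qquad I_2\doteq n\mathbf E[\varphi_{12}\,g(x_1)g(x_2)\,v(x_1)^\top Gv(x_2)].$$

Since $\mathbf E\varphi_{12}^2=\|\varphi\|_2^2/n$, the Cauchy–Schwarz inequality and (5) give $n\eta|\mathbf E[\varphi_{12}\Gamma_{12}]|\le2\eta\|\varphi\|_2$.

To bound $I_2$, condition on $x_3,\dots,x_n$. The vector-valued functions $gv$ and $gGv$ satisfy $\|gv\|_{L^2}\le\sqrt n\|f\|_2$ and $\|gGv\|_{L^2}\le\sqrt n/2$, by (6). Hence

$$\frac1n\left|\iint\varphi(x-x')\,(gv)(x)^\top(gGv)(x')\,dx\,dx'\right|\le\frac12\|\hat\varphi\|_\infty\|f\|_2,$$

and the same bound holds for $|I_2|$.

To evaluate $I_1$, let $Y\doteq\sum_{j\ge2}F(x_1-x_j)\Gamma_{jj}^{(1)}$. By (5) and exchangeability,

$$I_1=\frac n{n-1}\mathbf E[\Gamma_{11}Y]+O(U^2).$$

By (4) applied to $\Gamma^{(1)}$, deleting a point $x_l$ with $l\ge2$ changes $Y$ by at most $2U^2$. The Efron–Stein inequality gives $\mathrm{Var}(Y|x_1)\le4U^4n$. By translation invariance, $\mathbf E[\Gamma_{22}^{(1)}|x_1,x_2]$ is a constant $\bar g'$, and $|\bar g'-\bar g|\le1/(n-1)$ by (5). Thus $\mathbf E[Y|x_1]=\frac{n-1}n\bar g'\int F$. As $|\Gamma_{11}|\le1$ and $|\int F|\le U^2n$, we conclude that

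$$I_1=\bar g^2\int F+O(U^2\sqrt n).$$

Inserting the three estimates in (7) proves (3). □

We next build $f$ and $\varphi$. Let $r$ be the radius of a ball of volume $k$, so that $r^{d-1}\asymp\sigma^2$, and assume $1\le r\le\ell/8$. Let $b$ be the indicator of the ball of radius $r$ around $0$ in $\mathbb T$. Fix a smooth even function $\chi:\mathbb{R}^d\to[0,1]$, equal to $1$ for $|\nu|\le1$ and to $0$ for $|\nu|\ge2$. For $s>0$, remove the low frequencies of $b$ by setting

$$b_s(x)\doteq b(x)-\frac1n\sum_\nu\chi(\nu/s)\,\hat b(\nu)\,e^{2\pi\iota\nu\cdot x}.$$

**Lemma 2.** *For all $s>0$,*

$$\|b_s\|_\infty\lesssim1,\qquad\|\hat b_s\|_\infty\lesssim\sigma s^{-(d+1)/2},\qquad\|b_s\|_2^2\lesssim\sigma^2/s.$$

*Moreover, $\int b_sb_{s'}\gtrsim\sigma^2/s$ whenever $0<s'\le1\le s$.*

*Proof.* The function $b-b_s$ is the convolution of $b$ with a dilate of the inverse Fourier transform of $\chi$, whose $L^1$ norm does not depend on $s$. This gives the first bound.

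For $\nu\ne0$, we have $\hat b(\nu)=(r/|\nu|)^{d/2}J_{d/2}(2\pi r|\nu|)$, and the Bessel function satisfies $|J_{d/2}(t)|\lesssim t^{-1/2}$. Hence

$$|\hat b(\nu)|\lesssim\sigma|\nu|^{-(d+1)/2}. \tag{8}$$

This gives the second bound. The third follows from Parseval's identity and $n^{-1}\sum_{|\nu|>s}|\nu|^{-d-1}\lesssim1/s$.

For the last claim, Parseval's identity gives $\int b_sb_{s'}\ge W$, where $W\doteq n^{-1}\sum_{|\nu|\ge2s}|\hat b(\nu)|^2$. If $|u|\le r$, the symmetric difference of the ball and its translate by $u$ has volume $\gtrsim|u|\sigma^2$. Therefore, by (8),

$$|u|\sigma^2\ \lesssim\ \|b-b(\cdot-u)\|_2^2\ \lesssim\ \frac{|u|^2\sigma^2}n\sum_{0<|\nu|<2s}|\nu|^{1-d}+W\ \lesssim\ |u|^2\sigma^2s+W.$$

Taking for $|u|$ a small enough constant multiple of $1/s$ yields $W\gtrsim\sigma^2/s$. □

*Proof of Theorem 1.* We use two standard perturbation facts. Adding a matrix of operator norm $t$ moves each singular value by at most $t$. Adding a matrix of rank $q$ changes the number of singular values outside an interval by at most $2q$.

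**Step 1: one cube.** Take $K$ large enough that $r\ge1$, and put $N\doteq(r/\zeta)^d$. Consider $n\in[N,2^{d+3}N]$ independent uniform points in a cube $Q$, rescaled to have volume $n$. Its side satisfies $r/\zeta\le\ell\le4r/\zeta$. Since $d\ge3$, the assumption on $k$ gives

$$\frac{\sqrt k}{\sigma^2}\le\frac{\sqrt n}{\sigma^2}\lesssim\zeta^{-d/2}k^{-1/6}\le\zeta^9. \tag{9}$$

Identify $Q$ with $\mathbb T$. Apply Lemma 1 with $f=b_\zeta$, $\varphi=b_s$, $s=\zeta^{-4}$ and $\eta=2\zeta^4\sigma$. Lemma 2 and (9) give

$$\pi_\eta^2\ \lesssim\ s^{-(d-1)/2}\zeta^{-1/2}+\frac{\eta\sqrt s}\sigma+\frac{s\sqrt n}{\sigma^2}\ \lesssim\ \zeta^2.$$

Furthermore, $\mathbf E\|M\|_F^2=(n-1)\|f\|_2^2+nf(0)^2\lesssim n\sigma^2/\zeta$. So the expected number of singular values of $M$ outside $[2\zeta^4\sigma,\sigma/(2\zeta)]$ is $\lesssim\zeta n$.

Let $B\doteq(b(x_i-x_j))_{i,j}$. The function $b-b_\zeta$ has at most $(4\zeta\ell+1)^d\lesssim\zeta n$ frequencies, so $B-M$ has rank $\lesssim\zeta n$.

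Let $A_Q$ be the Euclidean nearest neighbor matrix of the $n$ points. Call a point *inner* if its distance to the boundary of $Q$ exceeds $2r$. A point fails to be inner with probability $\lesssim\zeta$. Given an inner point $x_i$, the off-diagonal parts of the $i$th rows of $A_Q$ and $B$ are indicators of *nested* sets. The first set has size $k$ or $k-1$. The size of the second is binomial with parameters $n-1$ and $k/n$. The expected squared distance between the two rows is thus $\lesssim\sqrt k$. Therefore

$$A_Q=M+E+R,\qquad\mathbf E\|E\|_F^2\lesssim n\sqrt k,\qquad\mathbf E\operatorname{rank}R\lesssim\zeta n.$$

By its singular value decomposition, $E$ is the sum of a matrix of norm at most $\zeta^4\sigma$ and a matrix of rank at most $\|E\|_F^2/(\zeta^8\sigma^2)$. By (9), this rank has expectation $\lesssim\zeta n$. Hence the expected number of singular values of $A_Q$ outside $[\zeta^4\sigma,\sigma/\zeta]$ is $\lesssim\zeta n$.

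Call an inner point $x_j$ *safe* if, among the other points,

- at least $k$ lie within distance $2r$ of $x_j$;
- at most $k-1$ lie within distance $r/2$;
- at least $4^{-d}k/2$ lie within distance $r/4$.

These counts are binomial, with means $1-1/n$ times $2^dk$, $2^{-d}k$ and $4^{-d}k$. By Chebyshev's inequality, a point fails to be safe with probability $\lesssim\zeta+1/k\lesssim\zeta$.

Whatever points are added outside $Q$, a safe point $x_j$ keeps its neighbors. It is also a neighbor of every $x_i$ within distance $r/4$, because the ball of radius $|x_i-x_j|$ around $x_i$ lies in the ball of radius $r/2$ around $x_j$. So a safe point has $n_j\ge4^{-d}k/2$.

**Step 2: arbitrary densities.** Write $\mathcal D(Q)\doteq\mathbf{Pr}[\boldsymbol x\in Q]$. Partition $\mathbb{R}^d$ into the maximal dyadic cubes of side at most $1$ with $m\mathcal D(Q)\le2^{d+2}N$. Call such a cube *good* if $m\mathcal D(Q)\ge2N$ and the law of $\boldsymbol x$ given $Q$ is within total variation $\zeta/(2^{d+3}N)$ of uniform.

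Consider a Lebesgue point where the density is positive. Its cube shrinks as $m\to\infty$, and the conditional law approaches the uniform one. The parent cube has mass above $2^{d+2}N/m$, and the ratio of the two masses tends to $2^{-d}$. So the cube is eventually good. By dominated convergence, the total mass of good cubes tends to $1$.

Let $n_Q$ be the number of observations in a good cube, and $\bar n\doteq m\mathcal D(Q)$. *Retain* the cube if $|n_Q-\bar n|\le\bar n/2$, in which case $n_Q\in[N,2^{d+3}N]$. Otherwise $n_Q\le3|n_Q-\bar n|$, so the expected number of observations lost in this cube is at most $3\sqrt{\bar n}\lesssim\zeta\bar n$.

Given $n_Q$, the observations in a retained cube can be coupled to equal uniform ones, except with probability $\zeta$. The expectation bounds of Step 1 therefore hold for them.

Let $A'$ be block diagonal, with blocks $A_Q$ on retained cubes and zeros elsewhere. It agrees with $A$ on the rows of safe points, so $\mathbf E\operatorname{rank}(A-A')\lesssim\zeta m$ for large $m$. It follows that the counts in (i) and (ii) both have expectation $\lesssim\zeta m$. By (N2), replacing one example changes them by $\lesssim k$ and $\lesssim k^2$ respectively. They are thus whp within $o(m)$ of their means, and enlarging $K$ ends the proof. □

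## 4 Boosting Nearest Neighbors without weak learning

A *leveraged $k$-NN rule* is $h_c(\boldsymbol x)\doteq\sum_{j\sim_k\boldsymbol x}\alpha_{jc}y_{jc}$, with real coefficients $\alpha_{jc}$. Let $\varepsilon_{\rm opt}\ge\underline\psi$ be the infimum of $\varepsilon^\psi_{\mathcal S}$ over these rules. UNN treats the classes separately, with $T$ iterations for each, so we drop the subscript $c$ when describing it. Set

$$L(\boldsymbol\alpha)\doteq\sum_i\psi(y_ih(\boldsymbol x_i)),\qquad w_i\doteq-\psi'(y_ih(\boldsymbol x_i)),\qquad e_j\doteq\sum_{i:j\sim_ki}w_iy_iy_j=-\frac{\partial L}{\partial\alpha_j}.$$

An iteration chooses an index $j$ with $n_j>0$ and adds a step $\delta$ to $\alpha_j$. We take $\delta=0$ if $e_j=0$. The *exact step* of [1] minimizes $L$ along coordinate $j$. It need not exist: consider the logistic loss when all $i$ with $j\sim_ki$ share a label. Some safeguard is therefore needed, and we use the classical Armijo condition.

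**Definition 2.** *Let $a\in(0,1/2]$. A step $\delta$ is **$a$-admissible** if $\delta e_j\ge e_j^2/(\omega n_j)$ and it decreases $L$ by at least $a\delta e_j$. It is **$\kappa$-short** if $|\delta|\le\kappa|e_j|/n_j$.*

The *gentle step* $\delta=e_j/(\omega n_j)$, in the spirit of [3], is always $1/2$-admissible and $(1/\omega)$-short, by smoothness. An exact step always meets the first admissibility condition, since $\psi'$ is $\omega$-Lipschitz.

If $\psi$ is also $\omega_0$ strongly convex, the exact step exists, satisfies $|\delta|\le|e_j|/(\omega_0n_j)$, and decreases $L$ by at least $\omega_0n_j\delta^2/2$. It is then $\omega_0/(2\omega)$-admissible and $(1/\omega_0)$-short, so no safeguard is needed. For the squared loss, exact and gentle steps coincide.

> **Algorithm 1.** Greedy UNN$(\mathcal S,\psi,k,a)$, for one class
>
> Start from $\boldsymbol\alpha=\boldsymbol 0$. For $t=1,2,\dots,T$:
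>
> - **[I.0]** choose $j$ maximizing $|e_j|/\sqrt{n_j}$ among indexes with $n_j>0$;
> - **[I.1]** choose any $a$-admissible step $\delta$, for instance the exact step when it exists and is admissible, and the gentle step otherwise;
> - **[I.2]** add $\delta$ to $\alpha_j$, and update $w_i$ for all $i$ with $j\sim_ki$.

The assumption behind (1) is the following.

**WLA** [1]: There are $\vartheta,\varrho>0$ such that, for every class and every distribution $\boldsymbol w$ on $\mathcal S$, the index chooser returns $j$ with

$$\mathbf{Pr}_{i\sim\boldsymbol w}[j\sim_ki]\ge\varrho\qquad\text{and}\qquad\big|\mathbf{Pr}_{i\sim\boldsymbol w}[y_j\ne y_i\,|\,j\sim_ki]-1/2\big|\ge\vartheta.$$

**Proposition 1.** *If some class is noisy, then whp the WLA fails for every index chooser and all $\vartheta,\varrho>0$.*

*Proof.* Fix a noisy class. Say that two examples *conflict* if they have the same neighbors and opposite labels. Under the uniform distribution on such a pair, each index has either coverage $0$ or conditional error $1/2$. So it suffices to find a conflict.

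With positive probability, $\boldsymbol x_1$ is a Lebesgue point of the densities of both labels, at which both are positive. Condition on such an $\boldsymbol x_1$ and on $y_1$, move $\boldsymbol x_1$ to the origin, and dilate by $m^{1/d}$. The other examples in the ball of radius $10$ converge in law to a Poisson process with positive constant intensity for each label.

Fix a unit vector $u$. With positive limiting probability, this ball contains exactly $k+1$ other points: $k$ within distance $0.1$ of $u$, and one with label $-y_1$ within distance $0.1$ of $2u$. The last one conflicts with example $1$. If examples count among their own neighbors, require instead exactly $k-1$ other points, all with label $-y_1$ and within distance $0.1$ of the origin.

By Fatou's lemma, the expected number of examples involved in a conflict is $\Omega(m)$. At most $n_*$ examples have any given set of neighbors. So by (N2), replacing one example changes this number by $\lesssim k^2$, and it is positive whp. □

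It is thus natural to ask how fast UNN converges when nothing is assumed about the labels. Our main result answers this question.

**Theorem 2.** *Let $\psi$ be a smooth loss, $a\in(0,1/2]$ and $\gamma\in(0,1]$. Let $\mathcal H$ be obtained by $T$ iterations of Algorithm 1 on each class. Each of the following holds whp.*

*(i) For every $d$ and $k$,*

$$T\ge K_1\,\frac mk\quad\Longrightarrow\quad\varepsilon^\psi_{\mathcal S}(\mathcal H)\le\varepsilon_{\mathrm B}+\gamma,$$

*where $K_1$ depends only on $\mathcal D,\psi,a,\gamma$.*

*(ii) For $d\ge3$ and every $k\ge k_0$,*

$$T\ge K_2\,mk^{1/d}\quad\Longrightarrow\quad\varepsilon^\psi_{\mathcal S}(\mathcal H)\le\underline\psi+\gamma\le\varepsilon_{\rm opt}+\gamma,$$

*where $k_0$ and $K_2$ depend only on $d,\psi,a,\gamma$, and not on $\mathcal D$.*

*(iii) For the squared loss with exact steps, and every $d$ and $k$,*

$$T\ge2304\,\gamma^{-6}(k+1)^{1+4/\gamma}\,m\quad\Longrightarrow\quad\varepsilon^\psi_{\mathcal S}(\mathcal H)\le\varepsilon_{\rm opt}+\gamma.$$

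*Proof.* All the risks involved are averages over classes, so we may take $C=1$. For $\boldsymbol v\in\mathbb{R}^m$, write $\varepsilon(\boldsymbol v)\doteq m^{-1}\sum_i\psi(y_iv_i)$. A leveraged rule has risk $\varepsilon(A\boldsymbol\beta)$, where $\beta_j\doteq\alpha_jy_j$.

The next lemma reduces the task to finding a good $\boldsymbol\beta$ of small norm. It adapts the argument given for AdaBoost in [5].

**Lemma 3.** *For all $\boldsymbol\beta\in\mathbb{R}^m$ and $\gamma>0$, Algorithm 1 has risk at most $\varepsilon(A\boldsymbol\beta)+\gamma$ when*

$$T\ \ge\ \frac{\omega\,k\|\boldsymbol\beta\|^2}{a\gamma}\left(\frac{\psi(0)}\gamma\right)^{1+2/a}. \tag{10}$$

*Proof.* Let $\alpha_j^*\doteq\beta_jy_j$. Let $\boldsymbol\alpha_t$ be the coefficients after $t$ iterations, and $D_t\doteq L(\boldsymbol\alpha_t)-L(\boldsymbol\alpha^*)$. This sequence is nonincreasing, and $D_0\le m\psi(0)$. Suppose that $D_T>\gamma m$.

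For the index $j$ and step $\delta$ chosen at $\boldsymbol\alpha_t$, put $G_t\doteq|e_j|/\sqrt{n_j}$ and $\lambda_t\doteq\sqrt{n_j}|\delta|\ge G_t/\omega$. Define

$$B_t\doteq\sum_j\sqrt{n_j}\,|\beta_j|+\sum_{s<t}\lambda_s.$$

Since $\sum_jn_j=km$, we have $B_0^2\le km\|\boldsymbol\beta\|^2$. Convexity and [I.0] give

$$D_t\le\sum_je_j(\alpha^*_j-\alpha_{t,j})\le G_tB_t.$$

In particular $B_t>0$. Admissibility then gives $D_t-D_{t+1}\ge aG_t\lambda_t\ge aD_t\lambda_t/B_t$. Thus

$$D_{t+1}\le D_t\exp(-a\lambda_t/B_t),\qquad B_{t+1}\le B_t\exp(\lambda_t/B_t).$$

So $B_tD_t^{1/a}$ is nonincreasing, and $B_t\le B_0(\psi(0)/\gamma)^{1/a}$ for $t\le T$. Consequently, for $t<T$,

$$D_t-D_{t+1}\ \ge\ \frac{aG_t^2}\omega\ \ge\ \frac{aD_t^2}{\omega B_t^2}\ \ge\ \frac{a\gamma^2m}{\omega k\|\boldsymbol\beta\|^2}\left(\frac\gamma{\psi(0)}\right)^{2/a}.$$

Summing and using (10) gives $D_T\le0$, a contradiction. □

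In each case below, we apply Lemma 3 with accuracy $\gamma/2$.

**Proof of (i).** Enumerate the rationals starting from $0$, and restrict the infimum defining $\psi^\circ(\boldsymbol x)$ to a long initial segment. By dominated convergence, this yields a bounded measurable $u$ with $\mathbf E\psi(yu(\boldsymbol x))\le\varepsilon_{\mathrm B}+\gamma/4$.

Take $\boldsymbol\beta=\boldsymbol u/k$. The entries of $\boldsymbol u$ and $A\boldsymbol\beta$ lie in $[-\|u\|_\infty,\|u\|_\infty]$, where $\psi$ is Lipschitz. By (N3) and the law of large numbers, $\varepsilon(A\boldsymbol\beta)\le\varepsilon_{\mathrm B}+\gamma/2$ whp. Since $k\|\boldsymbol\beta\|^2\le\|u\|_\infty^2m/k$, Lemma 3 gives (i).

**A reference rule for (ii) and (iii).** Split the vector of labels as $\boldsymbol y=\boldsymbol\mu+\boldsymbol\xi$, with $\mu_i\doteq\mathbf E[y_i|\boldsymbol x_i]$. Given the observations, the $\xi_i$ are independent and centered, with variance at most $1$ and $|\xi_i|\le2$.

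Let $P$ be any orthogonal projector determined by the observations. Then $\|P\boldsymbol\xi\|^2$ has conditional mean at most $\operatorname{rank}P$ and conditional variance at most $16\|P\|_F^2\le16m$. So whp

$$\|P\boldsymbol\xi\|^2\le\operatorname{rank}P+o(m). \tag{11}$$

For $0<\lambda\le k$, let $P_\lambda$ project onto the left singular vectors of $A$ with singular value at least $\lambda$. With $A^+$ the pseudo-inverse, put $\boldsymbol\beta_\lambda\doteq\boldsymbol\mu/k+A^+P_\lambda\boldsymbol\xi$. Then

$$\|\boldsymbol\beta_\lambda\|^2\le9m/\lambda^2,\qquad\boldsymbol y-A\boldsymbol\beta_\lambda=(\boldsymbol\mu-A\boldsymbol\mu/k)+(I-P_\lambda)\boldsymbol\xi. \tag{12}$$

By (N3), $\|\boldsymbol\mu-A\boldsymbol\mu/k\|^2=o(m)$ whp.

**Proof of (ii).** Choose $z>0$ with $\psi(z)\le\underline\psi+\gamma/8$. With $K$ from Theorem 1, set

$$\zeta\doteq\min\Big\{\frac18,\ \frac\gamma{8K\omega z^2}\Big\},\qquad k_0\doteq K\zeta^{-3d-54},\qquad\lambda\doteq\zeta^4\sigma.$$

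Theorem 1 gives $\operatorname{rank}(I-P_\lambda)\le K\zeta m$ whp. By (11) and (12), $\|\boldsymbol y-A\boldsymbol\beta_\lambda\|^2\le2K\zeta m$ whp. For $\boldsymbol\beta\doteq z\boldsymbol\beta_\lambda$, inequality (2) yields

$$\varepsilon(A\boldsymbol\beta)-\underline\psi\ \le\ \frac\gamma4+\frac{\omega z^2}m\|\boldsymbol y-A\boldsymbol\beta_\lambda\|^2\ \le\ \frac\gamma2.$$

Since $k/\sigma^2=k^{1/d}$, we have $k\|\boldsymbol\beta\|^2\le9z^2\zeta^{-8}mk^{1/d}$. Lemma 3 gives (ii).

**Proof of (iii).** We replace Theorem 1 by Lück's integrality argument [12]. Let $s_1,\dots,s_m$ be the singular values of $A$. Up to sign, the product of the nonzero $s_i^2$ is a coefficient of the characteristic polynomial of the integer matrix $A^\top A$, so it is at least $1$. Also $\sum_is_i^2=km$. If $q$ singular values lie in $(0,\lambda)$, the inequality of arithmetic and geometric means gives

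$$1\le\lambda^{2q}\prod_i(1+s_i^2)\le\lambda^{2q}(k+1)^m.$$

With $\lambda^2\doteq(k+1)^{-4/\gamma}$, we get $q\le\gamma m/4$.

Let $\Pi$ project onto the range of $A$, so that $\Pi-P_\lambda$ is a projector of rank $q$. For the squared loss, $\varepsilon(\boldsymbol v)=\|\boldsymbol y-\boldsymbol v\|^2/m$. By (11) and (12), whp

$$\varepsilon(A\boldsymbol\beta_\lambda)-\varepsilon_{\rm opt}=\frac1m\big\|\Pi(\boldsymbol\mu-A\boldsymbol\mu/k)+(\Pi-P_\lambda)\boldsymbol\xi\big\|^2\le\frac\gamma2.$$

Lemma 3, with $\omega=2$, $a=1/2$ and $\psi(0)=1$, asks for $256\gamma^{-6}k\|\boldsymbol\beta_\lambda\|^2$ iterations. With (12), this gives (iii) and completes the proof of Theorem 2. □

In the proof of (ii), one can take $z=1$ for the squared loss, $z=O(\ln(2/\gamma))$ for the logistic losses and $z=O(1/\gamma)$ for Matsushita's loss. For these losses and fixed $d$ and $a$, both $k_0$ and $K_2$ are polynomial in $1/\gamma$. We have not optimized the exponents.

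The comparison with (1) now splits into two cases. If some class is noisy, the hypothesis of (1) fails whp, while Theorem 2 still applies. If no class is noisy, then $\varepsilon_{\mathrm B}=\underline\psi\le\varepsilon_{\rm opt}$. Part (i) then reaches the optimum up to any fixed accuracy in $O(m/k)$ iterations, for all $k$ and $d$, which improves on (1) by a factor of order at least $m^2$.

*Remark.* Bound (1) stays finite as $\tau$ decreases to the optimum, whereas our constants diverge as $\gamma\to0$. Some slack is necessary: under the WLA the logistic risk has infimum $0$, which no rule attains. The endpoint claim in [1] comes from its Lemma 1, which applies the WLA to weights that are not normalized. Our proofs do not use that lemma.

## 5 Lower bounds on the number of iterations

The following bounds hold for every way of choosing indexes, even with full knowledge of the sample.

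**Theorem 3.** *Let $\psi$ be a smooth loss and $\gamma>0$. Consider runs of $T$ iterations per class from $\boldsymbol\alpha=\boldsymbol 0$, with arbitrary indexes.*

*(i) Almost surely, and whatever the steps, $\varepsilon^\psi_{\mathcal S}(\mathcal H)\le\psi(0)-\gamma$ implies $T\gtrsim\gamma m/(\psi(0)k)$.*

*(ii) Let $d\ge3$, $a\in(0,1/2]$ and $\kappa>0$. There are $\theta>0$ and $k_1$, depending only on $d,\psi,a,\kappa,\gamma$, such that the following holds whp for each $k\ge k_1$. Every run with $a$-admissible, $\kappa$-short steps and $T\le\theta mk^{1/d}$ has $\varepsilon^\psi_{\mathcal S}(\mathcal H)\ge\varepsilon_{\mathrm B}-\gamma$.*

*Proof.* Again take $C=1$. After $T$ iterations, $h$ vanishes on all but at most $Tn_*$ examples. Its risk is thus at least $\psi(0)(1-Tn_*/m)$, which gives (i).

For (ii), we show that every output is close to one of a few low-dimensional subspaces that do not depend on the labels. We use Theorem 1 with a value of $\zeta$ fixed at the end, and condition on observations for which its conclusions hold.

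**Step 1: the coefficients are small.** Each step decreases $L$ by at least $a\delta e_j\ge an_j\delta^2/\kappa$. So the sum of $n_j\delta^2$ along the run is at most $\kappa m\psi(0)/a$. Let $J_0\doteq\{j:n_j<4^{-d}k/2\}$, so that $|J_0|\le K\zeta m$. Set

$$\theta\doteq\frac{a\zeta^5}{2\cdot4^d\kappa\psi(0)}.$$

By the Cauchy–Schwarz inequality, the final coefficients $\beta_j=\alpha_jy_j$ satisfy

$$\Big(\sum_{j\notin J_0}|\beta_j|\Big)^2\ \le\ T\cdot\frac{2\cdot4^d\kappa m\psi(0)}{ak}\ \le\ \frac{\zeta^5m^2}{\sigma^2}. \tag{13}$$

**Step 2: the output is close to a small subspace.** By Theorem 1, $A=A_0+A_1$ with $\operatorname{rank}A_0\le K\zeta m$ and $\|A_1\|_{\rm op}\le\sigma/\zeta$. For each set $J$ of at most $\lceil\zeta m\rceil$ indexes, let $V_J$ be spanned by the range of $A_0$ and the columns of $A_1$ indexed by $J_0\cup J$. For large $m$, both $|J|$ and $\dim V_J$ are at most $\rho m$, where $\rho\doteq(2K+2)\zeta$.

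We now use Maurey's sampling argument [13]. Draw $\lceil\zeta m\rceil$ independent indexes outside $J_0$, with probabilities proportional to $|\beta_j|$. (If these coefficients all vanish, then $A\boldsymbol\beta\in V_\emptyset$ already.) Average the corresponding columns of $A_1$ with the signs of the $\beta_j$, and multiply by $\sum_{j\notin J_0}|\beta_j|$. The result is an unbiased estimate of the contribution to $A_1\boldsymbol\beta$ of the indexes outside $J_0$. By (13), its mean squared error is at most

$$\frac{\zeta^5m^2}{\sigma^2}\cdot\frac{\sigma^2}{\zeta^2}\cdot\frac1{\zeta m}=\zeta^2m.$$

Hence $\|A\boldsymbol\beta-\boldsymbol v\|\le\zeta\sqrt m$ for some $J$ and some $\boldsymbol v\in V_J$.

**Step 3: these subspaces cannot fit the noise.** Choose $Z>0$ such that clipping the argument of $\psi$ to $[-Z,Z]$ increases $\psi$ by at most $\gamma/5$. This is possible because $\psi$ is nonincreasing on $(-\infty,0]$, and is either eventually nondecreasing or decreases to $\underline\psi$. Let $\Lambda$ be its Lipschitz constant on $[-Z,Z]$.

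Fix a grid of $p$ points in this interval, containing its endpoints and of mesh at most $\gamma/(5\Lambda)$. Let $[\boldsymbol v]$ be obtained by clipping each entry of $\boldsymbol v$ and rounding it down to the grid. Clipping is odd and $1$-Lipschitz. So if $\Lambda\zeta\le\gamma/5$, then

$$\varepsilon(A\boldsymbol\beta)\ \ge\ \varepsilon([\boldsymbol v])-3\gamma/5. \tag{14}$$

The vector $[\boldsymbol v]$ is determined by the truth values of $pm$ affine inequalities. On a space of dimension at most $\rho m$, with $\rho<1$, these form at most $\sum_{l\le\rho m}\binom{pm}l\le(ep/\rho)^{\rho m}$ patterns. There are at most $(e/\rho)^{\rho m}$ sets $J$. So $[\boldsymbol v]$ belongs to a family of at most $(e^2p/\rho^2)^{\rho m}$ vectors, determined by the observations alone.

For each vector in this family, the conditional expected risk is at least $m^{-1}\sum_i\psi^\circ(\boldsymbol x_i)$. This average is at least $\varepsilon_{\mathrm B}-\gamma/5$ whp. By Hoeffding's inequality, the risk falls more than $\gamma/5$ below its conditional expectation with probability at most $\exp(-c_0m)$, where $c_0>0$ depends only on $\psi$ and $\gamma$.

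Since $p$ and $c_0$ do not depend on $\zeta$, we can fix $\zeta$ small enough that the earlier requirements hold and $\rho\ln(e^2p/\rho^2)<c_0$. Take $k_1\doteq K\zeta^{-3d-54}$. A union bound shows that whp $\varepsilon([\boldsymbol v])\ge\varepsilon_{\mathrm B}-2\gamma/5$ on the whole family. With (14), this proves (ii). □

Theorems 2 and 3 together determine the order of the number of iterations.

**Corollary 1.** *Let $d\ge3$. Run Algorithm 1 with gentle steps on any smooth loss, or with exact steps on any strongly convex smooth loss. Fix $\tau$, and let $T(\tau)$ be the least $T$ for which $\varepsilon^\psi_{\mathcal S}(\mathcal H)\le\tau$. For every large enough $k$, whp,*

$$T(\tau)=\begin{cases}\Theta(m/k)&\text{if }\ \varepsilon_{\mathrm B}<\tau<\psi(0),\\[2pt]\Theta(mk^{1/d})&\text{if }\ \underline\psi<\tau<\varepsilon_{\mathrm B},\end{cases}$$

*where the implied constants depend on neither $m$ nor $k$.*

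## 6 Conclusion

On random Euclidean samples, the geometry of the neighborhoods can replace the Weak Learning Assumption, and it determines the number of iterations up to constants. Any fixed level above the Bayes surrogate risk is reached in order $m/k$ iterations. Going below that risk amounts to fitting the label noise, and takes order $mk^{1/d}$ iterations with short steps.

This bears on the absence of overfitting reported in [1] for runs of at most $10m$ iterations. For $d\ge3$ and short steps, a fixed multiple of $m$ iterations cannot push the training risk appreciably below $\varepsilon_{\mathrm B}$ once $k$ is large. Longer runs, however, fit the noise almost entirely. These statements concern the training risk; we do not prove bounds on posteriors at new observations.

Two questions remain open. The first is whether $O(m)$ iterations suffice to approach the optimum for non-quadratic losses with noisy labels when $k$ is small or $d\le2$; our spectral argument needs $\sqrt k=o(\sigma^2)$, which fails in the plane. The second is how the rates behave when $k$ grows with $m$.
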